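# Thinning a List of Discoveries: The worst-case price of multilayer FDR control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A list of variables selected with false discovery rate (FDR) at most $q$ can have a much larger FDR when it is read as a list of groups. We ask how many entries must be deleted to obtain FDR at most $\alpha$ in each of $M$ prespecified partitions. For the list $\mathcal S$ of the knockoff+ filter and any fixed $\epsilon>0$, we give a randomized procedure that controls all $M$ error rates in finite samples and deletes on average at most $(1+\epsilon)\frac{q}{2\alpha}|\mathcal S|+C_\epsilon M/\alpha$ variables. It needs no group knockoffs, and the bound does not involve the group sizes. Thus, when $M$ is small relative to $q|\mathcal S|$, nearly half of the list can be kept on average at the original level in all layers at once. For $q\le\alpha\le 1/2$, no procedure, even one using the full data, can improve the constant $1/2$ for all $M$. For $\alpha<1/4$, an additive term proportional to $M$ is also unavoidable. For an arbitrary FDR-controlling list and target levels $q_1,\dots,q_M$, deleting an average fraction $\frac12\sum_m q/q_m$ suffices. This is optimal among rules that see only the list, provided $\sum_m q/q_m\le1$ and every $q_m\le1/2$.

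## 1. Introduction

### 1.1 A motivating example

A genetic study reports a list of variants with FDR at most $q$. Its readers will convert the list into genes, loci or genomic windows, and the guarantee does not survive the conversion. True discoveries tend to share groups, whereas false ones tend to occupy a group each. Katsevich and Sabatti (2019) observed that the error rate can be multiplied by roughly the number of discoveries per selected group. In their illustration, a false discovery proportion of 0.21 for variables becomes 0.58 for groups.

Their remedy, the multilayer knockoff filter (MKF), builds separate knockoff statistics for each partition, or *layer*, and chooses the thresholds jointly. In simulations with two layers it loses little power. This suggests a question about the problem itself: *in the worst case, how much of a single-layer list has to be given up to make it valid in every layer?* One might expect the answer to deteriorate with the size of the groups and with the number of layers. For knockoff lists, its leading term depends on neither.

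### 1.2 Statistical challenges

**Error control at several resolutions.** Multilayer FDR control originates with the p-filter (Barber and Ramdas, 2017; Ramdas et al., 2019). MKF carries it over to knockoffs, at the cost of a factor 1.93 in the level. The e-MKF of Gablenz and Sabatti (2025) avoids this factor by using e-values, and Yu et al. (2024) and Zhang, Li and Weng (2026) extend that approach to other base procedures. These works guarantee validity. We know of no finite-sample guarantee on the share of the single-layer discoveries that a multilayer method retains. For the FDR-controlling versions of MKF and e-MKF, that share can be zero however strong the signal is (Section 3.3).

**Deleting discoveries.** A sublist of an FDR-controlling list need not control the FDR (Finner and Roters, 2001). Focused BH (Katsevich, Sabatti and Bogomolov, 2023) accounts for a filter chosen in advance, and the e-closure principle (Xu et al., 2025) characterizes the collections of sets that may be reported. Neither says that a *large* set exists which is acceptable in many layers at once. The obstacle is that deletions made for one layer remove true groups from the others and can raise their error rates.

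### 1.3 Our contribution

We study one operation: choose a layer, choose one of its selected groups uniformly at random, and delete one variable from that group. Repeating this a random number of times gives multilayer control for any valid list, at a cost that adds up over layers (Theorem 2). For knockoff lists, the negative statistics encountered along the way indicate which layers need attention. Steering the deletions by this feedback removes the number of layers from the leading term (Theorem 1). Theorems 3 and 4 show that the leading constants in both results are sharp in the parameter ranges stated in the abstract.

Several ingredients are borrowed. Gradual unmasking of signs is used in AdaPT (Lei and Fithian, 2018). Reporting a randomly chosen iterate is the online-to-batch device (see Cesa-Bianchi, Conconi and Gentile, 2004). Our layer probabilities are a variant of the implicitly normalized bandit forecaster of Audibert and Bubeck (2010). We handle the knockoff threshold by a single sign change, in the manner of Barber, Candès and Samworth (2020). The idea that adaptive sampling lets many tasks share one cost comes from multi-distribution learning (Blum et al., 2017; Haghtalab, Jordan and Zhao, 2022).

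Section 2 sets up the problem. Section 3 presents the procedures and their guarantees, and Section 4 gives the lower bounds. The appendices contain the remaining proofs.

## 2. Problem setup and background

### 2.1 Multilayer selection

Let $\mathcal H_0\subset[N]=\{1,\dots,N\}$ be the set of null variables. Each layer $m\in[M]$ is a partition of $[N]$ fixed in advance. The layers need not be nested, and one of them may consist of singletons. A group is *null* if all its members are null, and a set $S\subset[N]$ *selects* the groups it intersects. With $0/0=0$, put

$$
\mathrm{FDP}_m(S)=\frac{\#\{\text{null groups of layer } m \text{ selected by } S\}}{\#\{\text{groups of layer } m \text{ selected by } S\}} .
$$

For a random set, $\mathrm{FDR}_m$ is the expectation of $\mathrm{FDP}_m$ over the data and any auxiliary randomization. Given a list $\mathcal S$, we seek $\mathcal S'\subset\mathcal S$ that meets a prescribed FDR level in every layer and has small *loss* $|\mathcal S\setminus\mathcal S'|$. The loss also bounds the number of true discoveries given up.

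### 2.2 Background

For $\mathbf w\in\mathbb R^N$, let $\mathbf w^{(j)}$ be $\mathbf w$ with its $j$th coordinate negated. Our only assumption on the variable-level knockoff statistics $\mathbf W$ is

$$
\mathbf W^{(j)}\overset{d}{=}\mathbf W\qquad\text{for every } j\in\mathcal H_0. \tag{1}
$$

This holds for fixed-design knockoffs (Barber and Candès, 2015) and for model-X knockoffs (Candès et al., 2018).

Let $R(t)=\#\{j:W_j\ge t\}$ and $D(t)=\#\{j:W_j\le -t\}$. Let $\mathcal W$ be the set of nonzero values of $|W_j|$. The knockoff+ filter at level $q\in(0,1)$ is defined by

$$
t^*=\min\{t\in\mathcal W:\ 1+D(t)\le qR(t)\},\qquad \mathcal S=\{j:W_j\ge t^*\},\qquad \widehat V=1+D(t^*),
$$

where $\min\varnothing=\infty$. Whenever $\mathcal S$ is nonempty, $\widehat V\le q|\mathcal S|$.

## 3. Multilayer thinning

### 3.1 The procedure

Both of our procedures are instances of one framework.

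> **Framework 1: Thinning**
>
> **Data:** a pool $\Omega_0\subset[N]$, a sign for each of its members, a horizon $T>0$, and a rule that computes probabilities $\mathbf p_r=(p_{r,1},\dots,p_{r,M})$ from what was read before round $r$.
>
> For $r=0,1,2,\dots$:
>
> 1. For each layer $m$, put its groups in a fresh uniformly random order. List the members of $\Omega_r$ group by group, by increasing index within a group. Call this list the *queue* $Q_{r,m}$.
> 2. Independently of these queues, draw a layer $I_r$ from $\mathbf p_r$.
> 3. Read the signs along $Q_{r,I_r}$ up to and including the first positive one, or to the end if there is none. Remove all variables read, leaving $\Omega_{r+1}$.
>
> **Result:** the set $\mathcal S'$ of positive members of $\Omega_{\lfloor UT\rfloor}$, where $U$ is uniform on $[0,1]$ and independent of everything else.

Each round removes at most one positive variable, so at most $UT$ positives are lost. A nonempty pool shrinks in every round, so all sums over $r$ below have at most $N$ nonzero terms.

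Within the chosen layer, all selected groups lose positives at the same rate. Groups supported by a single discovery therefore tend to disappear first.

To see why the negatives are informative, consider a null group with $k$ members carrying independent fair signs. It is selected with probability $1-2^{-k}$. The expected number of negatives read in it before a positive appears is $2^{-1}+\dots+2^{-k}$, which is the same number. Leading negatives thus measure the error rate of a layer, and we direct more rounds to the layers that produce them.

**Choosing the layer.** Fix an integer $L\ge1$ before seeing the data. Let $y_{r,m}$ be the length of the initial run of negatives in $Q_{r,m}$, truncated at $L$. Only $y_{r,I_r}$ is used by the procedure. We maintain numbers $b_{r,m}>0$, starting from $b_{0,m}=1$, and set

$$
p_{r,m}=\phi(b_{r,m}),\qquad \phi(b)=\frac{b^{-1}+Lb^{-2}}{M(L+1)} . \tag{2}
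$$

After round $r$ we update

$$
b_{r+1,m}=b_{r,m}-\frac{y_{r,m}\,\mathbb 1\{I_r=m\}}{ML(L+1)\,p_{r,m}}+z_r, \tag{3}
$$

where $z_r\ge0$ is the unique common shift for which $\sum_m\phi(b_{r+1,m})=1$. Appendix A shows that this is well defined. Finally, let

$$
T(n)=\Big(1+\frac1L\Big)^2\,\frac{n+2L^2M}{\alpha}.
$$

> **Procedure 1: Knockoff thinning**
>
> Framework 1 with pool $\{j:|W_j|\ge t^*\}$, the signs of $\mathbf W$, probabilities (2)–(3), and horizon $T(\widehat V)$.

### 3.2 Theoretical guarantees

**Theorem 1.** *Assume (1). For any $q,\alpha\in(0,1)$, any fixed integer $L\ge1$ and any $M$ layers, Procedure 1 returns a subset $\mathcal S'$ of the knockoff+ list $\mathcal S$ with*

$$
\mathrm{FDR}_m\le\alpha\qquad\text{for all } m.
$$

*Its loss never exceeds $T(\widehat V)$, and*

$$
\mathbb E\big[\,|\mathcal S\setminus\mathcal S'|\ \big|\ \mathbf W\big]\ \le\ \Big(1+\frac1L\Big)^2\frac{q}{2\alpha}\,|\mathcal S|+\frac{(L+1)^2M}{\alpha}. \tag{4}
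$$

At $\alpha=q$, with $L$ large and $L^2M$ small relative to $q|\mathcal S|$, the right side of (4) is close to $|\mathcal S|/2$.

The proof for MKF bounds the error at the worst threshold of each layer. We instead bound the error summed over all rounds, and the random stopping point divides this sum by the horizon. Two lemmas are needed. In both, the pool and its signs are fixed, and expectations refer to the randomization alone.

Let $F_{r,m}$ be the indicator that $Q_{r,m}$ contains a positive variable and that the first such variable is null.

**Lemma 1.** *In Framework 1, $\ \mathbb E[\mathrm{FDP}_m(\mathcal S')]\le T^{-1}\sum_{r\ge0}\mathbb E F_{r,m}$.*

*Proof.* Let $S_r$ be the set of positive members of $\Omega_r$. Condition on the rounds before $r$, and suppose $S_r\neq\varnothing$. In the random order of layer $m$, the first group that meets $S_r$ is uniform among the groups selected by $S_r$. It is therefore null with probability $\mathrm{FDP}_m(S_r)$. This group contains the first positive of $Q_{r,m}$, so if it is null then $F_{r,m}=1$. Hence $\mathbb E[\mathrm{FDP}_m(S_r)]\le\mathbb EF_{r,m}$. Since $\mathbb P(\lfloor UT\rfloor=r)\le1/T$, the claim follows. ∎

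**Lemma 2.** *If the pool contains at most $n$ negative variables and the layers are chosen by (2)–(3), then for every $m$,*

$$
\sum_{r\ge0}\mathbb E\,y_{r,m}\ \le\ \Big(1+\frac1L\Big)(n+2L^2M)\ =\ \frac{L}{L+1}\,\alpha\,T(n).
$$

The sum includes the rounds in which layer $m$ was not chosen. The proof is in Appendix A.

*Proof of Theorem 1.* The loss is at most $U\,T(\widehat V)$. It is zero when $\mathcal S$ is empty, and otherwise $\widehat V\le q|\mathcal S|$. This gives both statements about the loss.

For the FDR, fix a layer $m$. Write $\mathbb E_{\mathbf w,t}$ and $\mathbb P_{\mathbf w,t}$ for expectation and probability when the rounds are run on the pool $\{j:|w_j|\ge t\}$ with the signs of $\mathbf w$. The rounds do not depend on the horizon. Say that $j$ is *exposed* in round $r$ if it is among the first $L$ entries of $Q_{r,m}$ and all entries before it are negative. Define

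$$
\gamma_j(\mathbf w,t)=\sum_{r\ge0}\mathbb P_{\mathbf w,t}(j\text{ is exposed in round } r).
$$

*Step 1: exposure of $j$ does not depend on the sign of $j$.* Run the rounds for $\mathbf w$ and $\mathbf w^{(j)}$ with the same random numbers. The initial pools are equal, and the two runs agree until the sign of $j$ is read. At that moment $j$ leaves both pools. Exposure in round $r$ requires $j\in\Omega_r$ and otherwise involves only the queue and the signs of other variables. Therefore

$$
\gamma_j(\mathbf w,t)=\gamma_j(\mathbf w^{(j)},t). \tag{5}
$$

*Step 2: counting exposed variables.* The number of negative variables exposed in round $r$ is exactly $y_{r,m}$. Hence

$$
\sum_{j=1}^N\mathbb 1\{w_j\le-t\}\,\gamma_j(\mathbf w,t)=\sum_r\mathbb E_{\mathbf w,t}\,y_{r,m}. \tag{6}
$$

If $F_{r,m}=1$, then either a positive null variable is exposed or $y_{r,m}=L$. Hence

$$
\sum_r\mathbb E_{\mathbf w,t}F_{r,m}\le\sum_{j\in\mathcal H_0}\mathbb 1\{w_j\ge t\}\,\gamma_j(\mathbf w,t)+\frac1L\sum_r\mathbb E_{\mathbf w,t}\,y_{r,m}.
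$$

Apply this at $(\mathbf W,t^*)$, where the pool has fewer than $\widehat V$ negatives. Lemmas 1 and 2 give

$$
\mathrm{FDR}_m\le\sum_{j\in\mathcal H_0}\mathbb E\left[\frac{\mathbb 1\{W_j\ge t^*\}\,\gamma_j(\mathbf W,t^*)}{T(\widehat V)}\right]+\frac{\alpha}{L+1}. \tag{7}
$$

*Step 3: changing one sign.* With $R$, $D$ and $\mathcal W$ computed from $\mathbf w$, define

$$
t^\circ(\mathbf w)=\min\{t\in\mathcal W: D(t)\le q(R(t)+1)\},\qquad n^\circ(\mathbf w)=D(t^\circ(\mathbf w)),
$$

and

$$
f_j(\mathbf w)=\frac{\mathbb 1\{w_j\le-t^\circ(\mathbf w)\}\,\gamma_j(\mathbf w,t^\circ(\mathbf w))}{T(n^\circ(\mathbf w))}.
$$

Suppose that $w_j\ge t^*(\mathbf w)$. For every $t\in\mathcal W$ with $t\le w_j$, negating $w_j$ raises $D(t)$ by one and lowers $R(t)$ by one. On this range, the inequality defining $t^\circ(\mathbf w^{(j)})$ coincides with the one defining $t^*(\mathbf w)$. Since $t^*(\mathbf w)$ lies in the range,

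$$
t^\circ(\mathbf w^{(j)})=t^*(\mathbf w),\qquad n^\circ(\mathbf w^{(j)})=\widehat V(\mathbf w).
$$

By (5), the $j$th integrand in (7) equals $f_j(\mathbf W^{(j)})$ when $W_j\ge t^*$. Otherwise it is zero, while $f_j\ge0$. By (1), its expectation is thus at most $\mathbb Ef_j(\mathbf W)$.

The pool at $(\mathbf w,t^\circ(\mathbf w))$ has exactly $n^\circ(\mathbf w)$ negatives. So (6) and Lemma 2 yield $\sum_jf_j(\mathbf w)\le\alpha L/(L+1)$ for every $\mathbf w$. Substituting into (7),

$$
\mathrm{FDR}_m\le\frac{\alpha L}{L+1}+\frac{\alpha}{L+1}=\alpha. \qquad∎
$$

### 3.3 Relations with other methods

**Lists of unknown origin.** Without negative signs there is no feedback, but fixed layer probabilities still work. Given levels $q_1,\dots,q_M$, put $\delta=\sum_m q/q_m$.

> **Procedure 2: List thinning**
>
> Framework 1 with pool $\mathcal S$, all signs positive, probabilities $p_{r,m}=p_m=q/(\delta q_m)$, and horizon $\delta|\mathcal S|$. An empty list is returned unchanged.

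**Theorem 2.** *Let $\mathcal S$ be any random set with $\mathbb E[|\mathcal S\cap\mathcal H_0|/|\mathcal S|]\le q$. Procedure 2 satisfies $\mathrm{FDR}_m\le q_m$ for all $m$. Its loss never exceeds $\delta|\mathcal S|$, and its expected loss given $\mathcal S$ is at most $\delta|\mathcal S|/2$.*

*Proof.* Condition on a nonempty $\mathcal S$. A round with $I_r=m$ and $F_{r,m}=1$ removes a null variable. Hence $p_m\sum_r\mathbb EF_{r,m}\le|\mathcal S\cap\mathcal H_0|$. Lemma 1 gives

$$
\mathbb E[\mathrm{FDP}_m(\mathcal S')\mid\mathcal S]\le\frac{|\mathcal S\cap\mathcal H_0|}{p_m\,\delta|\mathcal S|}=\frac{q_m}{q}\cdot\frac{|\mathcal S\cap\mathcal H_0|}{|\mathcal S|}.
$$

Taking expectations proves the FDR bound. The loss is at most $U\delta|\mathcal S|$. ∎

For example, any list of variants with FDR 0.05 can be given gene-level FDR 0.2 by deleting at most a quarter of it, and at most an eighth on average. Its variant-level FDR is then at most $0.05/0.75$. The number of discoveries per gene plays no role.

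With a common level $\alpha$, the bound on the expected loss in Theorem 2 is $Mq|\mathcal S|/(2\alpha)$. Already for $L=1$, the bound (4) is smaller whenever $(M-4)\,q|\mathcal S|>8M$.

**Comparison with MKF and e-MKF.** Both MKF(1.93)+ and e-MKF estimate the number of false groups by a quantity that is at least one. At level $\alpha$, a nonempty output therefore selects at least $1/\alpha$ groups in each layer.

Suppose some layer has at most $1/(2\alpha)$ non-null groups. Every nonempty output then has FDP at least $1/2$ in that layer. Because these methods control the FDR, they must return nothing with probability at least $1-2\alpha$. This holds for any choice of statistics and however long the variable-level list is. Theorems 1 and 2 apply unchanged in this situation.

**Comparison with aggregated e-values.** Suppose a layer has $G$ groups and group $g$ holds $n_g$ members of $\mathcal S$. The numbers $e_g=Gn_g/(q|\mathcal S|)$ are a valid input to the e-BH procedure (Wang and Ramdas, 2022). At level $\alpha$, it selects $k$ groups only if the $k$th largest count is at least $q|\mathcal S|/(\alpha k)$.

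If $n_g\propto1/g$, e-BH selects nothing once $\sum_{g\le G}1/g>\alpha/q$. Its randomized version U-eBH (Xu and Ramdas, 2023) makes a selection with probability $O(1/\log G)$. Neither yields a guarantee that is free of the group sizes.

**The origin of the factor $1/2$.** Imagine a Bayesian who knows the posterior null probability $\ell_j$ of each listed variable and keeps those with $\ell_j\le2\alpha U$. Every selected group is null with posterior probability at most $2\alpha U$, so every layer has Bayesian FDR at most $\alpha$. The expected loss is at most $\sum_{j\in\mathcal S}\ell_j/(2\alpha)$. Theorem 1 matches this bound to first order without a prior, with $\widehat V$ in place of $\sum_j\ell_j$.

## 4. Lower bounds

### 4.1 Procedures with access to the data

Could group knockoffs, or some other use of the data, improve on (4) in the worst case? We answer this in a random-design model in which the knockoff signs are sufficient.

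**The sign model.** We observe one pair $(X,Y)$. The vector $X$ is uniform on $\{\pm1\}^N$, and the categorical response is $Y=(X_1\xi_1,\dots,X_N\xi_N)$. For $j\notin\mathcal H_0$ we set $\xi_j=1$. For $j\in\mathcal H_0$, the $\xi_j$ are independent fair signs, independent of $X$.

Then $Y$ is conditionally independent of $X_j$ given $X_{-j}$ exactly when $j\in\mathcal H_0$. The vector $\widetilde X=-X$ is a model-X knockoff, and $W_j=(X_j-\widetilde X_j)Y_j/2=\xi_j$ satisfies (1). The knockoff+ list $\mathcal S$ is either empty or consists of all positive variables, in which case $|\mathcal S|>N/2$.

Call a possibly randomized function $\mathcal S'$ of $(X,Y)$ *valid* if it has $\mathrm{FDR}_m\le\alpha$ for every layer and every $\mathcal H_0$. We do not require $\mathcal S'\subset\mathcal S$. Since $X$ is independent of $\mathbf W$ and has a known law, any such procedure is a randomized function of $\mathbf W$.

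**Theorem 3.** *Consider the sign model.*

*(a) Let $0<q\le\alpha\le1/2$ and $\epsilon>0$. There is an integer $M$ such that, for arbitrarily large $N$, there are $M$ layers for which every valid procedure satisfies*

$$
\max_{\mathcal H_0}\ \mathbb E\left[\frac{|\mathcal S\setminus\mathcal S'|}{|\mathcal S|}\right]\ \ge\ \frac{q}{2\alpha}-\epsilon .
$$

*With $M=1$, the same holds with $q/(4\alpha)$ in place of $q/(2\alpha)$.*

*(b) Let $\alpha<1/4$, $M\ge1$ and $N\ge\max\{M/(4\alpha),1/q\}$. When $\mathcal H_0=\varnothing$, we have $\mathcal S=[N]$ and $\widehat V=1$. There are $M$ layers for which every valid procedure then has expected loss at least $M(1-4\alpha)/(8\alpha)$.*

In this model, (4) bounds the expected fraction lost by $(1+1/L)^2q/(2\alpha)+O(1/N)$ for fixed $M$ and $L$. Part (a) therefore identifies $q/(2\alpha)$ as the exact limiting price when the number of layers is arbitrary but fixed.

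The construction uses strata that are progressively less reliable and contain progressively more groups. The last stratum from which an appreciable share is selected then dictates the FDP. The following lemma, proved in Appendix B, makes this precise.

**Lemma 3.** *Let $\eta\in(0,1)$, and let $h_1,\dots,h_K>0$ satisfy $1+\sum_{i<k}h_i\le\eta^2h_k$ for all $k$. For $x_1,\dots,x_K\in[0,1]$ with mean $\bar x$,*

$$
\frac{\sum_k(k/K)\,x_kh_k}{1+\sum_kx_kh_k}\ \ge\ \bar x-2\eta .
$$

*Proof of Theorem 3(a).* Fix $K\ge1$, $\eta\in(0,1/4)$ and an integer $\Lambda\ge1+2/\eta^2$. Then

$$
\sum_{i=1}^{k-1}\Lambda^i\le\tfrac12\eta^2\Lambda^k\qquad\text{for all } k. \tag{8}
$$

Put $\ell_k=2\alpha k/K\le1$ and $\rho=(1+\eta)\alpha(K+1)/q>K$. Let $h\to\infty$ through the integers, and write $u=\Lambda^Kh$.

*The layers.* For $k\in[K]$, stratum $k$ consists of $\Lambda^{K-k}$ cells, each with $\lceil(1+\ell_k)\Lambda^kh\rceil$ variables. There are $\lceil(\rho-K)u\rceil$ further variables outside the strata. We take one layer for each way of choosing one cell from every stratum. In that layer, the variables of the chosen cells are singletons and all other variables form one group. The number $M$ of layers does not depend on $h$, and $M=1$ when $K=1$.

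*The prior.* Make each variable of stratum $k$ null independently with probability $2\ell_k/(1+\ell_k)$. Make the variables outside the strata non-null. A variable of stratum $k$ is then positive with probability $1/(1+\ell_k)$. Given $\mathbf W$, it is null with probability $\ell_k$ if it is positive, and with probability one if it is negative. Conditioning also on $\mathcal S'$ leaves these probabilities unchanged.

By the law of large numbers, there is an event $\mathcal E$, determined by $\mathbf W$ and of probability $1-o(1)$, on which every cell of stratum $k$ has $(1+o(1))\Lambda^kh$ positives. On $\mathcal E$, the total number of positives is $(1+o(1))\rho u$ and the total number of negatives is $(1+o(1))\alpha(K+1)u$. By the choice of $\rho$, for large $h$ the list $\mathcal S$ contains all positives on $\mathcal E$.

*The constraint from one layer.* Fix $m$. Let $h_k$ be the number of positives in the chosen cell of stratum $k$, and let $x_k$ be the fraction of them in $\mathcal S'$. Write $\bar x_m$ for the mean of the $x_k$. Let $d$ be the number of negative variables of the chosen cells that lie in $\mathcal S'$.

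By (8), Lemma 3 applies on $\mathcal E$ for large $h$. It gives

$$
\mathbb E[\mathrm{FDP}_m(\mathcal S')\mid\mathbf W,\mathcal S']\ \ge\ \frac{d+\sum_k\ell_kx_kh_k}{d+1+\sum_kx_kh_k}\ \ge\ \frac{\sum_k\ell_kx_kh_k}{1+\sum_kx_kh_k}\ \ge\ 2\alpha(\bar x_m-2\eta).
$$

A valid procedure also has FDR at most $\alpha$ under the prior. Therefore

$$
\mathbb E[(1-\bar x_m)\mathbb 1_{\mathcal E}]\ \ge\ \tfrac12-2\eta-o(1).
$$

*Averaging over layers.* All cells of a stratum are chosen equally often. On $\mathcal E$, the number of positives in the strata that $\mathcal S'$ omits is thus $(1+o(1))\,Ku\cdot M^{-1}\sum_m(1-\bar x_m)$. Dividing by $|\mathcal S|=(1+o(1))\rho u$, we find that under the prior

$$
\mathbb E\left[\frac{|\mathcal S\setminus\mathcal S'|}{|\mathcal S|}\right]\ \ge\ \frac q\alpha\cdot\frac K{K+1}\cdot\frac{1/2-2\eta}{1+\eta}-o(1).
$$

The error term does not depend on the procedure, and some $\mathcal H_0$ attains at least the prior average. Taking $\eta$ small, with $K$ large or with $K=1$, proves the two claims. ∎

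*Proof of Theorem 3(b).* Let $x=1/(4\alpha)$ and $k=\lfloor x\rfloor$. Choose disjoint sets $B_1,\dots,B_M$ of size $k$. Layer $m$ consists of the singletons of $B_m$ and one group holding any remaining variables.

Fix $j\in B_m$. Under $\mathcal H_0=\{j\}$, all signs are positive with probability $1/2$. On that event the procedure has the same law as under $\mathcal H_0=\varnothing$. Layer $m$ has at most $k+1$ groups, so validity requires

$$
\frac{\mathbb P_{\varnothing}(j\in\mathcal S')}{2(k+1)}\le\alpha .
$$

Under $\mathcal H_0=\varnothing$, the expected number of variables omitted from $B_m$ is therefore at least

$$
k\big(1-2\alpha(k+1)\big)=\frac{k(2x-1-k)}{2x}.
$$

The numerator is concave in $k$ and equals $x(x-1)$ at both ends of $[x-1,x]$. So the display is at least $(x-1)/2=(1-4\alpha)/(8\alpha)$. Summing over $m$ completes the proof. ∎

These bounds also concern true discoveries. In (a), each omitted positive is non-null with posterior probability at least $1-2\alpha$. In (b), every variable is non-null.

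### 4.2 Rules that see only the list

A *list rule* is a randomized map from a list to a sublist, which may depend on the layers and the levels. Call it *valid* if, for every $\mathcal H_0$ and every random list with FDR at most $q$, its output has $\mathrm{FDR}_m\le q_m$ for all $m$. Procedure 2 is a valid list rule.

**Theorem 4.** *Suppose that $q_m\le1/2$ for all $m$ and that $\delta=\sum_mq/q_m\le1$. For every $\epsilon>0$ and all sufficiently large $N$, there are $M$ layers for which every valid list rule deletes on average at least $(\delta/2-\epsilon)N$ entries from the list $[N]$.*

The proof is in Appendix B. In this range, the linear dependence on $M$ in Theorem 2 is unavoidable. The improvement in Theorem 1 therefore uses information that an FDR guarantee alone does not carry.

## 5. Conclusions

For a long knockoff+ list and $q\le\alpha\le1/2$, the worst-case price of multilayer control at level $\alpha$ is a fraction $q/(2\alpha)$ of the list. Each layer adds only a number of deletions that does not grow with the list. If all that is known about the list is its FDR, each layer has to be paid for separately.

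These are worst-case statements. Thinning deletes variables even when the list is already acceptable in every layer, so it does not dominate MKF or e-MKF on a given data set, and we have made no empirical comparison. Its output is random, and at $\alpha=q$ the guarantee on its size holds only on average. Loss is counted in variables, and the fraction of groups lost can be much larger. Because of the additive term in (4), Procedure 1 is useful only for long lists.

### Extensions

The proof of Theorem 1 allows the layers, and the order within groups, to depend on $|\mathbf W|$, since (5) is unaffected. One may, for example, read the weakest variables of a group first. Theorems 1 and 2 also hold when a layer covers $[N]$ by overlapping groups. Each variable then enters the queue at its first appearance, and the proof of Lemma 1 is unchanged.

Two questions remain open. For a single layer of groups, Theorems 1 and 3 place the constant between $1/4$ and $1/2$ without determining it. Also, the layers in Theorem 3(a) are not nested, so a smaller constant may be attainable for hierarchies.

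## Appendix A. Analysis of the layer probabilities

*Proof of Lemma 2.* We first check that (3) is well defined. Suppose that all $b_{r,m}>0$ and $\sum_m\phi(b_{r,m})=1$, as holds for $r=0$. Write $b=b_{r,I_r}$ and $y=y_{r,I_r}\in[0,L]$. Let $b'_m$ be the right side of (3) without $z_r$. Only coordinate $I_r$ changes, and by (2),

$$
b-b'_{I_r}=\frac{y\,b^2}{L(b+L)},\qquad b'_{I_r}\ge\frac{Lb}{b+L}>0. \tag{9}
$$

The function $\phi$ is continuous and strictly decreases to zero, and $\sum_m\phi(b'_m)\ge1$. So there is a unique $z_r\ge0$ with $\sum_m\phi(b'_m+z_r)=1$.

We now track the potential $\Phi_r=\sum_m1/b_{r,m}$. By (9), the decrement raises it by

$$
\frac1{b'_{I_r}}-\frac1b=\frac{b-b'_{I_r}}{b\,b'_{I_r}}\le\frac y{L^2}.
$$

The normalization reads $\sum_m b_{r+1,m}^{-1}+L\sum_mb_{r+1,m}^{-2}=M(L+1)$. It forces $\sum_mb_{r+1,m}^{-2}\ge M$. Indeed, if that sum were below $M$, the Cauchy–Schwarz inequality would also give $\sum_m b_{r+1,m}^{-1}<M$, a contradiction. Hence the shift lowers the potential by

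$$
\sum_m\frac{z_r}{b'_m\,b_{r+1,m}}\ \ge\ z_r\sum_mb_{r+1,m}^{-2}\ \ge\ Mz_r .
$$

Together these give $\Phi_{r+1}\le\Phi_r+y_{r,I_r}/L^2-Mz_r$.

Every negative variable that is read is removed, so $\sum_ry_{r,I_r}\le n$. Since $\Phi_0=M$ and $\Phi_N>0$,

$$
\sum_{r<N}z_r\le1+\frac n{ML^2}.
$$

Summing (3) over $r<N$ and using $b_{0,m}=1$ and $b_{N,m}>0$, we obtain on every path

$$
\sum_{r<N}\frac{y_{r,m}\mathbb 1\{I_r=m\}}{p_{r,m}}\ \le\ ML(L+1)\Big(2+\frac n{ML^2}\Big)=\Big(1+\frac1L\Big)(n+2L^2M).
$$

Given the earlier rounds and the queues of round $r$, the event $I_r=m$ has probability $p_{r,m}$. The left side therefore has expectation $\sum_{r<N}\mathbb Ey_{r,m}$. The pool is empty from round $N$ on, so the later terms vanish. ∎

## Appendix B. Remaining proofs for the lower bounds

*Proof of Lemma 3.* If every $x_k<\eta$, the right side is negative and there is nothing to prove. Otherwise let $\kappa$ be the largest index with $x_\kappa\ge\eta$. Then $\bar x\le\kappa/K+\eta$.

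Put $B=\sum_{k\ge\kappa}x_kh_k$, so that $B\ge\eta h_\kappa$. The numerator is at least $(\kappa/K)B$. The denominator is at most $B+\eta^2h_\kappa\le(1+\eta)B$. The ratio is therefore at least

$$
\frac{\kappa/K}{1+\eta}\ \ge\ \frac\kappa K-\eta\ \ge\ \bar x-2\eta. \qquad∎
$$

*Proof of Theorem 4.* Take $K$, $\eta$ and $\Lambda$ as in the proof of Theorem 3(a), and put

$$
a_m=\left\lfloor\frac{(1-\eta)\,qN}{q_m(K+1)\Lambda^K}\right\rfloor .
$$

Since $\delta\le1$, we can place $M$ disjoint regions in $[N]$, where region $m$ consists of $K$ strata of $\Lambda^Ka_m$ variables each. In layer $m$, stratum $k$ of region $m$ is cut into $h_k=\Lambda^ka_m$ groups of size $\Lambda^{K-k}$. All variables outside region $m$ form one group. By (8), the $h_k$ satisfy the hypothesis of Lemma 3 for large $N$.

Fix $m$ and put $\ell_k=2q_mk/K\le1$. From each stratum $k$ of region $m$, choose $\lceil\ell_kh_k\rceil$ groups uniformly at random. Let $\mathcal H_0$ be the union of the chosen groups. For large $N$,

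$$
|\mathcal H_0|\le q_m(K+1)\Lambda^Ka_m+K\Lambda^K\le qN .
$$

So the constant list $[N]$ has FDR at most $q$ for each realization of $\mathcal H_0$.

The output $\mathcal S'$ of a list rule on this list is independent of $\mathcal H_0$, and its law does not depend on which $m$ we fixed. Let $x_k$ be the fraction of the groups of stratum $k$ that $\mathcal S'$ selects. Each of these groups is null with probability at least $\ell_k$. Lemma 3 gives

$$
\mathbb E[\mathrm{FDP}_m(\mathcal S')\mid\mathcal S']\ \ge\ \frac{\sum_k\ell_kx_kh_k}{1+\sum_kx_kh_k}\ \ge\ 2q_m(\bar x-2\eta).
$$

Validity forces $\mathbb E\bar x\le\frac12+2\eta$. All variables of an unselected group are deleted, so the expected loss in region $m$ is at least $K\Lambda^Ka_m(\frac12-2\eta)$. Summing over the disjoint regions, the expected loss is at least

$$
\delta N\,(1-\eta)\,\frac K{K+1}\Big(\frac12-2\eta\Big)-O(1).
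$$

Taking $K$ large and $\eta$ small completes the proof. ∎
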